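\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\ind{\mathbf{1}}

\title[Processor sharing in a long-range dependent environment]{Heavy traffic analysis of a processor sharing queue in a long-range dependent random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a processor sharing queue with Poisson arrivals and flow sizes having a power tail of index $\alpha\in(1,2)$. The server rate is an independent, positive, stationary process whose integral has fluctuations of order at most $t^H$, with $H<1$. Let $L$ be the stationary number of flows and let the load $\rho$ tend to $1$. When $\alpha H<1$, we prove that the reduced service rate approximation is asymptotically exact: the ratio of $L$ to the number of flows in the same queue served at the mean rate tends to $1$ in probability. No Markov, mixing or small amplitude assumption is needed. When $\alpha H\geq1$, we assume that the rescaled capacity deficit converges to a fractional Brownian motion or to a stable process without negative jumps. The ratio then does not tend to $1$, and $(1-\rho)^\theta L$ converges in distribution to a positive and finite limit, where $\theta=1/(1-H)-1/(\alpha-1)$. This limit is the reciprocal of the derivative of the solution to a nonlinear integral equation, which is of Abel type when $\alpha H>1$.
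\end{abstract}

\maketitle

\section{Introduction}

Flows arrive at a link according to a Poisson process with rate $\rho<1$ and share its capacity equally. Their sizes are independent copies of a positive random variable $S$ such that
\begin{equation}\label{tail}
\E S=1,\qquad \P(S>x)\sim\beta\kappa\,x^{-\alpha}\quad(x\to\infty),
\end{equation}
where $1<\alpha<2$, $\beta=\alpha-1$ and $\kappa>0$. The capacity at time $t\in\R$ is $c(t)$. The process $(c(t))$ is measurable, stationary, strictly positive and independent of the flows. Its mean is $1$ and its law does not depend on $\rho$. The link may thus be overloaded during arbitrarily long periods. We measure the fluctuations of the environment by the capacity deficit
$$
D(t)=\int_0^t(1-c(u))\,du,
$$
and we use the two following conditions, where $1/2<H<1$.
\begin{itemize}
\item[(C1)] $\E\sup_{|u|\leq t}|D(u)|=O(t^H)$ as $t\to\infty$.
\item[(C2)] As $T\to\infty$, the process $(T^{-H}D(Tt))$ converges in distribution, for the Skorokhod $M_1$ topology on compact intervals, to a nonzero process $Z$. This process is either a fractional Brownian motion with Hurst index $H$, or a centered $1/H$-stable L\'evy process without negative jumps.
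\end{itemize}

The model describes elastic traffic that uses the bandwidth left over by unresponsive traffic. The Reduced Service Rate (RSR) approximation replaces $c(t)$ with its mean, so that the two kinds of traffic can be dimensioned separately. Fricker, Guillemin and Robert~\cite{FGR} examined it for exponential sizes and $c(t)=\phi(X(t))$, where $(X(t))$ is an Ornstein-Uhlenbeck process. They showed that it is valid at the first order in the amplitude of the modulation, under conditions that force this amplitude to vanish as $\rho\to1$. In practice flow sizes are heavy tailed, the modulation is not small and may have long memory, and dimensioning matters most at high load. Our objective is to determine when the approximation holds in this situation, and what replaces it otherwise.

Three examples should be kept in mind. In the first two, $\phi$ is bounded and positive, and (C1) follows by dyadic chaining from the bound $\E D(t)^2=O(t^{2H})$.
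\begin{enumerate}
\item The environment of~\cite{FGR}, with any amplitude, satisfies (C1) for every $H>1/2$.
\item Let $(X(t))$ be a continuous stationary Gaussian process with covariance equivalent to a positive multiple of $t^{2H-2}$, and let $\phi$ be monotone and nonconstant. Then (C1) and (C2) hold with a fractional Brownian motion~\cite{Taqqu}.
\item Let $c$ be an alternating renewal process with two values, whose low periods have a power tail of index $1/H$ and whose high periods are exponential. Then (C1) and (C2) hold with a stable process; see~\cite[Chapter~8]{Whitt} for such limits.
\end{enumerate}

Let $L$ be the stationary number of flows at time $0$. Let $L^0$ be the same quantity when the same flows are served at the constant rate $1$; it is geometric with parameter $\rho$. We show that a transition occurs at $\alpha H=1$. If (C1) holds with $\alpha H<1$, then $L/L^0\to1$ in probability as $\rho\to1$. If (C1) and (C2) hold with $\alpha H\geq1$, this is false, and
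\begin{equation}\label{theta}
(1-\rho)^\theta L\ \Longrightarrow\ \frac1{v'(0-)}\in(0,\infty),\qquad\theta=\frac1{1-H}-\frac1{\alpha-1}.
\end{equation}
When $\alpha H>1$, we have $\theta>1$, and $v$ is an increasing solution to
\begin{equation}\label{abel}
\kappa\int_s^t\frac{du}{(v(t)-v(u))^{\alpha-1}}=w(t)\quad\text{for almost every }t\in(s,0].
\end{equation}
Here $w$ is the stationary reflection of $(Z(t)-t)$, and $s$ is its last zero before time $0$. Definition~\ref{defsol} specifies the solution and also covers the case $\alpha H=1$.

The main difficulty is that $L$ cannot be read from the current workload. The workload is of a larger order and is carried by large flows, whereas most of the flows present are small. We work instead with the virtual time, which is the cumulative service given to each flow present. We prove its convergence by a maximum principle. Since $L$ is, up to the factor $c(0)$, the reciprocal of its derivative, we must also exchange a limit and a derivative. This is done by means of a regularity estimate that is uniform in the load.

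Processor sharing queues with a varying rate have been studied by N\'u\~nez-Queija~\cite{Nunez} with matrix methods, and by Delcoigne et al.~\cite{DPR} with stochastic bounds. Antunes et al.~\cite{AFGR} give a probabilistic perturbation analysis. Thorsdottir and Verloop~\cite{TV} obtain heavy traffic limits of the queue length for exponential sizes and a finite Markov environment. Sojourn time tails at a fixed load are considered in~\cite{EMZ,GRZ}. For a constant rate, the heavy traffic limits of Grishechkin~\cite{Grishechkin}, Gromoll~\cite{Gromoll} and Lambert et al.~\cite{LSZ} require at least a finite variance. The closest work for infinite variance is that of Lambert and Simatos~\cite{LS}. They obtain the limit of busy cycles for Poisson arrivals and a constant rate through a branching property, which a random environment destroys. For a fractional Brownian motion $Z$, the process $w$ in~\eqref{abel} is the storage model of Norros~\cite{Norros}; its role as a limit of workloads is well known, see~\cite{DM}.

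Several of our tools have earlier sources. The virtual time is classical~\cite[Chapter~7]{Robert}. The renewal equation of Section~\ref{regularity} is a stochastic version of the one in Gromoll et al.~\cite{GPW}, and it is inverted in the same way as for nearly unstable Hawkes processes~\cite{JR}. The argument of Section~\ref{existence} is in the spirit of the convergence proof for monotone schemes of Barles and Souganidis~\cite{BS}.

Section~\ref{problem} introduces the scaling and the limit problem. Section~\ref{regularity} contains the regularity estimate. The limit problem is solved in Section~\ref{existence}. The two main theorems are stated and proved in Section~\ref{heavy}, and Section~\ref{conclusion} discusses their scope.

\section{Fundamental limit problem}\label{problem}

\subsection{Notation and scaling}

If (C1) holds with $H<1/\alpha$, then it holds with $H=1/\alpha$, and $T^{-1/\alpha}D(T\,\cdot)\to0$ locally uniformly in probability. All cases are therefore covered by the following standing assumption:
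\begin{equation}\label{standing}
1/\alpha\leq H<1,\ \text{(C1) and (C2) hold, and $Z=0$ is allowed if $H=1/\alpha$.}
\end{equation}
We set $\eps=1-\rho$ and suppose that $\eps\leq1/2$. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $\eps$.

By (C1) and the Borel-Cantelli lemma, $D(t)=o(|t|)$ almost surely. Loynes' construction thus gives a stationary workload $W(t)$ with finite busy periods. Running the processor sharing discipline in each of them defines the stationary number of flows $L(t)$. The virtual time is
$$
V(t)=\int_0^t\frac{c(u)}{L(u)}\ind_{\{L(u)>0\}}\,du .
$$
A flow of size $S_j$ arriving at time $a_j$ has the residual size $r_j(t)=(S_j-V(t)+V(a_j))^+$ at time $t\geq a_j$. In particular,
\begin{equation}\label{square}
\int_{a_j}^\infty r_j(t)\,dV(t)=S_j^2/2 .
\end{equation}

The scales of time, of virtual time and of the number of flows are respectively
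$$
T=\eps^{-1/(1-H)},\qquad K=\eps^{-1/\beta},\qquad Q=T/K=\eps^{-\theta}.
$$
The scale of work is $\eps T=T^H$. Note that $Q\geq1/\eps=K^\beta$. The ratio $K/(\eps T)$ equals $1$ if $H=1/\alpha$ and tends to $0$ otherwise. Define
$$
W_\eps(t)=\frac{W(Tt)}{\eps T},\quad D_\eps(t)=\frac{D(Tt)}{\eps T},\quad V_\eps(t)=\frac{V(Tt)}K,\quad
\Pi_\eps=\frac K{\eps T}\sum_j\delta_{(a_j/T,\,S_j/K)}.
$$
Let $J_\eps$ be the process with $J_\eps(0)=0$ whose increment on $(u,t]$ is the work arriving in $(Tu,Tt]$, minus its mean, divided by $\eps T$. With $X_\eps(t)=J_\eps(t)+D_\eps(t)-t$, we have
\begin{equation}\label{fund}
W_\eps(t)=X_\eps(t)-\inf_{u\leq t}X_\eps(u)=\int_{u\leq t}\big(y-V_\eps(t)+V_\eps(u)\big)^+\,\Pi_\eps(du,dy).
\end{equation}
We denote by $W_\eps^{b}(t)$ the part of this integral for which $y\leq b$.

\subsection{The limit problem}

Let $\nu(dy)=\alpha\beta\kappa\,y^{-\alpha-1}dy$ on $(0,\infty)$, so that $\int(y-x)^+\nu(dy)=\kappa x^{-\beta}$. By the stable limit theorem and the law of large numbers, $(J_\eps,\Pi_\eps)$ converges in distribution, for the $J_1$ and vague topologies, to the following pair $(J,\Pi)$.
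\begin{itemize}
\item If $H=1/\alpha$, then $J$ is the centered stable process with L\'evy measure $\nu$, and $\Pi$ is the point measure of its jumps.
\item If $H>1/\alpha$, then $J=0$ and $\Pi(du,dy)=du\,\nu(dy)$.
\end{itemize}
We take $J$ independent of $Z$ and set
$$
X(t)=J(t)+Z(t)-t,\qquad w(t)=X(t)-\inf_{u\leq t}X(u).
$$

\begin{lemma}\label{busy}
Almost surely, the function $t\mapsto X(t-)$ attains its minimum on $(-\infty,0]$ at a single point $s$. Moreover, $s<0$ and $X$ is continuous at $s$. Consequently $w(s+)=0$, and $\inf_{[a,0]}w>0$ for every $a\in(s,0)$.
\end{lemma}

\begin{proof}
The process $J+Z$ is $H$-self-similar, has no negative jumps, and is $o(|t|)$ at infinity. Hence, for every $d>0$, the function $(J+Z)(t-)-td$ attains its minimum on $(-\infty,0]$. This minimum is a concave function of $d$, and it is not differentiable at a value of $d$ for which there are two minimizers (an argument used in~\cite{Pimentel}). Such values are therefore countable. By self-similarity, the probability that $d$ is one of them does not depend on $d$, so it is $0$ by Fubini's theorem.

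The processes $e^{Hu}J(-e^{-u})$ and $e^{Hu}Z(-e^{-u})$ are independent, stationary and mixing. Indeed, each of them is zero, or a stable Ornstein-Uhlenbeck process up to time reversal, or a Gaussian process with covariance tending to $0$. Their sum is thus ergodic, and it is centered and nonzero. It follows that for some $\delta>0$, we have $(J+Z)(-h)\leq-\delta h^H$ along a sequence $h\downarrow0$. Since $H<1$, we obtain $w(0)>0$ and $s<0$.

By stationarity, $w(t-)>0$ almost surely for each fixed $t$. The jumps of $X$ are those of a L\'evy process independent of the fractional Brownian part, if there is one. By the compensation formula, none of them occurs at a time when $w(t-)=0$.
\end{proof}

For a continuous nondecreasing function $U$ on an interval, and $t$ in this interval, let
$$
r^U_t(u,y)=\big(y-U(t)+U(u)\big)^+
$$
if $u<t$ belongs to the interval, and $r_t^U(u,y)=0$ otherwise. The formal limit of~\eqref{fund} is
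\begin{equation}\label{limit}
\int r^v_t\,d\Pi=w(t),
\end{equation}
which is Equation~\eqref{abel} when $H>1/\alpha$. The equation degenerates at time $s$, so we start it slightly later and pass to the limit.

\begin{definition}\label{defsol}
For a rational $a\in(s,0)$, a \emph{supersolution} on $[a,0]$ is a continuous nondecreasing function $U$ such that $U(a)=0$ and $\int r_t^U d\Pi\leq w(t-)$ for all $t\in(a,0]$. The smallest supersolution, if it exists, is denoted by $U_a$. A \emph{solution} to the limit problem is a continuous nondecreasing function $v$ on $(s,0]$, with $v(0)=0$, such that
\begin{enumerate}
\item for every $t\in(s,0]$, $r_t^{U_a}\to r_t^v$ in $L^1(\Pi)$ as $a\downarrow s$;
\item Equation~\eqref{limit} holds for $t=0$ and for almost every $t\in(s,0]$.
\end{enumerate}
\end{definition}

\subsection{Additional properties}

The first property bounds the effect of the initial state. It is an instance of the principle that monotone conservative maps are contractions~\cite{CT}.

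\begin{lemma}\label{contraction}
Consider two processor sharing queues with the same capacity and the same arriving flows after time $a$, whose workloads at time $a$ are at most $z$. Then their residual sizes satisfy $\sum_{a<a_j\leq t}|r_j(t)-\tilde r_j(t)|\leq2z$ for all $t\geq a$.
\end{lemma}

\begin{proof}
Consider a third queue that starts with both initial populations. As long as its residual sizes $\hat r_j$ dominate those of the first queue, it contains at least as many flows and serves each of them no faster. The domination therefore persists, by induction on arrivals and departures. Its workload exceeds that of the first queue by at most $z$, so $\sum(\hat r_j-r_j)\leq z$. The same holds for the second queue.
\end{proof}

Fix exponents such that $1-\beta<\gamma_1<H<\gamma_2<1$, which is possible since $1-\beta=2-\alpha<1/\alpha$. Let $\psi(z)=z^{\gamma_1}+z^{\gamma_2}$. We have $\psi(zz')\leq\psi(z)\psi(z')$, and $\psi(zz')\leq z\psi(z')$ for $z\geq1$. Fix also $p\in(\beta,1)$ and $q\in(1,\alpha)$. For $t\geq0$, let $A(t)$ be the number of arrivals in $[-t,0]$, and let $C(t)=\int_{-t}^0c(u)\,du$.

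From now on, $\xi$ denotes a random variable that depends on $\eps$ and is tight as $\eps\to0$. It may change from line to line.

\begin{lemma}\label{input}
For all $t\geq0$,
\begin{gather}
t\leq\xi+2C(t),\qquad |A(t)-\rho C(t)|\leq\xi\,\eps T\,\psi\Big(\frac{1+t}T\Big),\label{mismatch}\\
|J_\eps(-t)|+|D_\eps(-t)|\leq\xi\,(1+t^{\gamma_2}).\label{growth}
\end{gather}
For each integer $m\geq1$ there is a tight $\xi_m$ such that, for all $y\in(0,1]$ and all intervals $I\subset[-m,0]$ of length at most $y$,
\begin{equation}\label{counts}
\Pi_\eps\big(I\times(y/2,\infty)\big)\leq\xi_m\,y^{-p},\qquad\int_{[-m,0]\times(1,\infty)}z^q\,\Pi_\eps(du,dz)\leq\xi_m .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $C(t)/t\to1$. By (C1) and Doob's inequality, $\E\sup_{u\leq t}|A(u)-\rho C(u)|\lesssim t^H$ for $t\geq1$. The variable
$$
\sum_{k\geq0}\frac{\sup_{u\leq2^k}|A(u)-\rho C(u)|}{T^H\psi(2^k/T)}
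$$
therefore has a bounded mean, which gives the second inequality. The supremum of the centered work over an interval of length $t\geq1$ has mean $O(t^{1/\alpha})$: use Doob's inequality for the sizes below $t^{1/\alpha}$ and the first moment for the others. A similar dyadic sum then gives~\eqref{growth}.

Cut $[-m,0]$ into $m2^k$ equal intervals. In each of them, the number of atoms of $\Pi_\eps$ with size above $2^{-k-2}$ is Poisson with mean $\lesssim2^{k\beta}\eps T/K$. By Jensen's inequality, the maximum of $n$ Poisson variables with mean $\lambda$ has mean at most $(e-1)\lambda+\log n$. The largest of the corresponding masses thus has mean $\lesssim2^{k\beta}+k+\log m$. Multiplying by $2^{-kp}$ and summing over $k\geq0$ gives the first bound in~\eqref{counts}. The integral in the second one has a bounded mean.
\end{proof}

\section{Some results on the queue in virtual time}\label{regularity}

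This section shows that $L$ is close to the reciprocal of the slope of the virtual time over any short macroscopic interval. For $t<0$, let
$$
C_\eps(t)=C(T|t|)/T=|t|+\eps D_\eps(t).
$$

\begin{proposition}\label{reg}
There are $\eta>0$ and a tight $\xi$ such that, on the event $\{L>0\}$, the following bounds hold for every $t<0$ with $Tt$ in the busy period containing $0$:
\begin{gather}
L/Q\leq\xi,\qquad C_\eps(t)\leq\xi\,|V_\eps(t)|,\label{reg1}\\
\left|\frac{C_\eps(t)}{|V_\eps(t)|}-\frac LQ\right|\leq\xi\,|V_\eps(t)|^\eta\qquad\text{if }1/K\leq|V_\eps(t)|\leq1.\label{reg2}
\end{gather}
\end{proposition}

\subsection{A renewal equation}

Let $f(x)=\P(S>x)\ind_{\{x\geq0\}}$, which is a probability density. Define the measure $G=\sum_{n\geq0}\rho^nf^{*n}$, with $f^{*0}=\delta_0$, and write $G(x)=G((-\infty,x])$. Set
$$
g_y=G*\ind_{[0,y)}=G(\cdot)-G(\cdot-y),\qquad g=\E g_S=\sum_{n\geq1}\rho^{n-1}f^{*n}.
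$$
Consider a busy period, and let $\tau_j=V(a_j)$ for each of its flows. Summing over these flows, define
$$
N=\sum_j\ind_{[0,S_j)}(\cdot-\tau_j),\qquad\mu=\sum_j\delta_{\tau_j}-\rho N(\tau)\,d\tau,\qquad Y=\sum_j(g_{S_j}-g)(\cdot-\tau_j).
$$
During the busy period, $N(V(t))=L(t)$ and $N\,dV=c\,dt$. We have
$$
N=\rho f*N+f*\mu+\sum_j(\ind_{[0,S_j)}-f)(\cdot-\tau_j).
$$
Convolution with $G$ gives the pointwise identity
\begin{equation}\label{renewal}
N=Y+g*\mu .
\end{equation}
The first term carries the randomness of the sizes and will be bounded in mean square. The second one carries the mismatch between arrivals and capacity and will be bounded pathwise.

Let $e_x=x^{-1}\ind_{[0,x)}$ for $x>0$, and $e_0=\delta_0$. In the two following lemmas we work on $\{L>0\}$, and $N$, $\mu$, $Y$ refer to the busy period containing $0$. Recall that $V(0)=0$, and set
$$
n^*=\frac1Q\sup_{x\geq0}e_x*N(0).
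$$
This variable is finite, and $Qn^*\geq L\geq1$.

\subsection{The size term}

\begin{lemma}\label{size}
We have $\sup_{x\geq0}|e_x*Y(0)|\leq\xi Q\sqrt{n^*}$ and, for all $x\in[1,K]$,
$$
|Y(0)-e_x*Y(0)|\leq\xi Q\sqrt{n^*}\,(x/K)^{\beta/4}.
$$
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the norm of $L^2(\R)$. We first show that, for $h\geq0$,
\begin{equation}\label{norms}
\E\|g_S\|^2=1/\eps,\qquad\E\|g_S-g_S(\cdot-h)\|^2\lesssim(1+h)^\beta .
\end{equation}
We have $\E g_S(x)^2=2G(x)g(x)-\E[G(x)^2-G(x-S)^2]$. Since $G'=\rho g$ on $(0,\infty)$, $G(0)=1$ and $G(\infty)=1/\eps$, the integral of this function is $(\eps^{-2}-1)/\rho-\eps^{-2}=1/\eps$. With $\chi(\omega)=\E(1-\cos\omega S)$, Plancherel's formula shows that the second quantity equals
$$
\frac1\pi\int_\R\frac{|1-e^{-i\omega h}|^2\,\chi(\omega)}{\omega^2\,|1-\rho\hat f(\omega)|^2}\,d\omega .
$$
By~\eqref{tail}, $\chi(\omega)\gtrsim|\omega|^\alpha$ on some interval $|\omega|\leq\omega_0$. As $|\mathrm{Im}\,\hat f(\omega)|=\chi(\omega)/|\omega|$, the integrand is $\lesssim\min(1,\omega^2h^2)|\omega|^{-\alpha}$ there, which contributes $O(h^\beta)$. Outside this interval, $\sup|\hat f|<1$ and the contribution is $O(1)$. This proves~\eqref{norms}.

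Now let $\mathcal D$ be the identity or the operator $k\mapsto k-k(\cdot-h)$. Attach a copy of $L^2(\R)$ to each busy period, and place $\mathcal D(g_{S_j}-g)(\cdot-\tau_j)$ in the copy attached to the busy period of flow $j$. The start of this busy period and $\tau_j$ are determined by the capacity, the arrival times and the sizes of the earlier flows. These vectors are therefore martingale differences in the direct sum. Summing over the flows arriving in $(0,t]$, we obtain
\begin{equation}\label{orth}
\E\sum_{\text{busy periods}\,\subset(0,t]}\|\mathcal DY\|^2\leq t\,\E\|\mathcal Dg_S\|^2 .
\end{equation}
For each busy period, define
$$
\Phi(\tau)=\sup_{x\geq0}|e_x*Y(\tau)|^2+K^{\beta/2}\int_0^K\frac{|Y(\tau)-Y(\tau-h)|^2}{(1+h)^{1+\beta/2}}\,dh .
$$
By \eqref{norms}, \eqref{orth} and the Hardy-Littlewood maximal inequality, the sum of $\int\Phi\,d\tau$ over the busy periods contained in $(0,t]$ has mean $\lesssim tK^\beta\leq tQ$. On the other hand, $d\tau=c\,dt/L$. By stationarity, this mean is at least
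$$
(t-2\ell)\,\E\big[c(0)\Phi(0)/L;\ \text{$0$ is in a busy period of length less than }\ell\big].
$$
Letting $t\to\infty$ and then $\ell\to\infty$ gives $\E[c(0)\Phi(0)/L;L>0]\lesssim Q$. The variable $c(0)$ is positive and has a fixed law, so $\Phi(0)\leq\xi QL\leq\xi Q^2n^*$. Finally, the Cauchy-Schwarz inequality gives $|Y(0)-e_x*Y(0)|^2\lesssim(x/K)^{\beta/2}\Phi(0)$ for $1\leq x\leq K$.
\end{proof}

\subsection{The environment term}

No smoothness of the law of $S$ is assumed. We use instead the fact that $f$ is a mixture of uniform densities: $f=\E e_{S^*}$, where $\P(S^*\in dy)=y\,\P(S\in dy)$. For independent copies $S^*_1,\ldots,S_n^*$, let $\Sigma_n$ be their sum, $M_n$ the largest and $M_n'$ the second largest, with $M_1'=0$. The next estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{moments}
Let $\gamma\in(0,1)$. Uniformly in $n\geq1$ and $x\in[1,\infty]$,
$$
\E\left[\frac{(1+\Sigma_n)^\gamma}{M_n}\min\Big(1,\frac x{M_n'}\Big)\right]\lesssim n^{(\gamma-1)/\beta}\min\big(1,xn^{-1/\beta}\big).
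$$
\end{lemma}

\begin{lemma}\label{env}
We have $\sup_{x\geq0}|e_x*g*\mu(0)|\leq\xi Q\psi(n^*)$ and, for all $x\in[1,K]$,
$$
|g*\mu(0)-e_x*g*\mu(0)|\leq\xi Q\,\psi(n^*)\,(x/K)^{\beta+\gamma_1-1}.
$$
\end{lemma}

\begin{proof}
For $y>0$, let $-t$ be the first time of the busy period at which $V\geq-y$. Then $\mu((-y,0])$ equals $A(t)-\rho C(t)$ or its left limit, and $C(t)=\int_{-y}^0N\leq yQn^*$. Since $Qn^*\geq1$, the bounds~\eqref{mismatch} give
$$
|\mu((-y,0])|\leq F(y)\stackrel{\text{def.}}=\xi\,\eps T\,\psi(n^*)\,\psi\Big(\frac{1+y}K\Big).
$$
Fix the values of the $S_i^*$, and let $k_n=e_{S_1^*}*\cdots*e_{S_n^*}*\mu$. Note that $e_z*\mu(\tau)=\mu((\tau-z,\tau])/z$. In $e_x*k_n$, we apply the widest uniform density to $\mu$ and regard the others as an average. Since $F(\Sigma_n+x)\leq(1+x/M_n)F(\Sigma_n)$, we obtain for all $x\geq0$
\begin{equation}\label{one}
|e_x*k_n(0)|\leq\frac{2F(\Sigma_n+x)}{\max(M_n,x)}\leq\frac{4F(\Sigma_n)}{M_n}.
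\end{equation}
Using the two widest densities of $k_n$ in the same way, we see that for $x\leq M_n'$ the function $k_n$ is Lipschitz on $[-x,0]$, with constant $4F(\Sigma_n+x)/(M_nM_n')$. Together with~\eqref{one}, this gives for all $x>0$
\begin{equation}\label{two}
|k_n(0)-e_x*k_n(0)|\leq\frac{8F(\Sigma_n)}{M_n}\min\Big(1,\frac x{M'_n}\Big).
\end{equation}
We average over the $S_i^*$, multiply by $\rho^{n-1}$, sum over $n$, and apply Lemma~\ref{moments} with $\gamma\in\{\gamma_1,\gamma_2\}$. Since $1-\beta<\gamma<1$,
$$
\sum_n\rho^{n-1}n^{(\gamma-1)/\beta}\lesssim K^{\beta+\gamma-1},\qquad\sum_nn^{(\gamma-1)/\beta}\min(1,xn^{-1/\beta})\lesssim x^{\beta+\gamma-1}.
$$
Both claims follow, because $\eps TK^{-\gamma}K^{\beta+\gamma-1}=Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{reg}]
Equation~\eqref{renewal} and Lemmas~\ref{size} and~\ref{env} give
$$
n^*\leq\xi\big(\sqrt{n^*}+\psi(n^*)\big).
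$$
All the exponents on the right are less than $1$, so $n^*$ is tight. With $x=K|V_\eps(t)|$, we have $C_\eps(t)/|V_\eps(t)|=e_x*N(0)/Q$, and $N(0)=L$. This gives~\eqref{reg1}. The second bounds of the two lemmas give~\eqref{reg2} with $\eta=\min(\beta/4,\beta+\gamma_1-1)$.
\end{proof}

We shall also need two estimates on the work carried by small flows.

\begin{lemma}\label{small}
For every $\delta>0$, $\lim_{b\to0}\limsup_{\eps\to0}\P(W_\eps^b(0)>\delta)=0$. For every $b>0$, the variable $\ind_{\{L>0\}}W^b_\eps(0)\,Q/L$ is tight.
\end{lemma}

\begin{proof}
Suppose that the variables $\xi$ in~\eqref{mismatch} and~\eqref{reg1} are at most $R$. A flow of size $S_j$ present at time $0$ has then arrived in the last $R+2RQS_j$ units of time. The total size of the flows with this last property and with $S_j\leq bK$ has mean at most
$$
\E[S(R+2RQS);S\leq bK]\lesssim R+RQ(bK)^{1-\beta}=R+R\,\eps T\,b^{1-\beta}.
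$$
The first claim follows. By~\eqref{square} and Campbell's formula,
$$
\E\big[c(0)W_\eps^b(0)\,Q/L;L>0\big]=\frac{\rho Q}{2\eps T}\,\E[S^2;S\leq bK]\lesssim b^{1-\beta},
$$
which gives the second one.
\end{proof}

\section{Existence and uniqueness of a solution}\label{existence}

We construct the solution as a limit of the queues themselves, in three steps:
\begin{enumerate}
\item The rescaled virtual times are equicontinuous inside the busy period.
\item After a modification of the state at time $a$, they converge to $U_a$.
\item The effect of this modification vanishes as $a\downarrow s$.
\end{enumerate}

Take any sequence $\eps\to0$. After extracting a subsequence, Skorokhod's representation theorem allows us to assume that $(J_\eps,\Pi_\eps,D_\eps)\to(J,\Pi,Z)$ almost surely. We include in this representation the variable $L/Q$ and the countably many tight variables of Lemma~\ref{input} and Proposition~\ref{reg}, so that they converge almost surely to finite limits. The queue is a function of $(J_\eps,D_\eps)$ and is rebuilt on the new space. We now argue on a fixed sample path, for which rational times are continuity points of $J$ and $Z$. Times, sizes and amounts of work are the rescaled ones.

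We use two elementary properties of the Skorokhod topologies~\cite[Chapter~12]{Whitt}, for limits without negative jumps. If $t_\eps\to t$, the limit points of $X_\eps(t_\eps)$ lie in $[X(t-),X(t)]$. If in addition $t'_\eps\leq t_\eps$ and $t'_\eps\to t$, then
\begin{equation}\label{skor}
J_\eps(t_\eps)-J_\eps(t_\eps')=y_\eps+o(1),\qquad D_\eps(t_\eps)-D_\eps(t'_\eps)\geq-o(1),
\end{equation}
where $y_\eps$ is the largest jump of $J_\eps$ in $(t'_\eps,t_\eps]$, or $0$ if there is none.

By~\eqref{growth} and Lemma~\ref{busy}, the start of the busy period containing $0$ converges to $s$. Moreover, $W_\eps\to w$ at the continuity points of $w$ in $(s,0]$, and $\liminf_\eps\inf_{[a,0]}W_\eps>0$ for $a\in(s,0)$. Fix an integer $m>|s|$. Summing~\eqref{counts} over dyadic classes of sizes gives a finite $R$ such that, for all $\eps$, $t\in[-m,0]$, $\delta>0$ and $b\leq1\leq B$,
\begin{align}
\int_{[-m,t]\times(0,b]}\big(y-\delta(t-u)\big)^+\,\Pi_\eps(du,dy)&\leq R\,(1+1/\delta)\,b^{1-p},\label{young}\\
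\int_{[-m,0]\times(B,\infty)}y\,\Pi_\eps(du,dy)&\leq R\,B^{1-q}.\label{large}
\end{align}

Fix a rational $a\in(s,0)$. The \emph{modified queue} is obtained by cutting every flow present at time $a$ into separate flows of rescaled size at most $1/K$. Its workload is still $W_\eps$. Let $\tilde V_\eps$ be its rescaled virtual time, with $\tilde V_\eps(a)=0$. In the two following lemmas, $\bar V_\eps$ stands for either $V_\eps$ or $\tilde V_\eps$.

\begin{lemma}\label{record}
Let $a\leq t'_\eps\leq t_\eps\leq0$ converge to the same limit $t$ along a subsequence. Assume that, for some $\delta>0$,
$$
\bar V_\eps(t_\eps)-\bar V_\eps(u)\geq\delta(t_\eps-u)\quad\text{for all }u\in[t'_\eps,t_\eps].
$$
Then the work done during $(t'_\eps,t_\eps]$ on the flows present at time $t'_\eps$ tends to $0$.
\end{lemma}

\begin{proof}
This work equals the residual work at time $t_\eps$ of the flows that arrived in $(t_\eps',t_\eps]$, minus $W_\eps(t_\eps)-W_\eps(t'_\eps)$. By~\eqref{skor}, the latter increment is at least $y_\eps-o(1)$.

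The new flows of size larger than $b$ bring at most $y_\eps+o(1)$ units of work. When $H=1/\alpha$, this is because there is eventually at most one of them. When $H>1/\alpha$, it follows from~\eqref{large} and from the fact that $\Pi$ does not charge $\{t\}\times(0,\infty)$. By the assumption and~\eqref{young}, the residual work of the other new flows is $O(b^{1-p})$. It remains to let $b\to0$.
\end{proof}

\begin{lemma}\label{equi}
The functions $\bar V_\eps$ are equicontinuous on $[a,0]$.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are $\delta\in(0,1)$ and times $t'_\eps<t''_\eps$ with a common limit such that $\bar V_\eps(t''_\eps)-\bar V_\eps(t'_\eps)\geq2\delta$. Let $t_\eps$ maximize $\bar V_\eps(u)-u$ on $[t'_\eps,t''_\eps]$. Lemma~\ref{record} applies, and eventually $\bar V_\eps(t_\eps)-\bar V_\eps(t'_\eps)\geq\delta$. Every flow of size at most $B$ present at time $t'_\eps$ thus loses at least a fraction $\delta/B$ of its residual size before $t_\eps$. Hence $W_\eps(t'_\eps)\leq o(1)+RB^{1-q}$ for every $B\geq1$. This contradicts the positive lower bound on $W_\eps$.
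\end{proof}

\begin{lemma}\label{perron}
The smallest supersolution $U_a$ exists, and $\tilde V_\eps\to U_a$ uniformly on $[a,0]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{equi}, the sequence $(\tilde V_\eps)$ is relatively compact. Let $U^*$ be a limit point. The flows that arrived after $a$ carry at most the whole workload. Fatou's lemma therefore gives $\int r_t^{U^*}d\Pi\leq w(t)$ at the continuity points of $w$. Approaching an arbitrary $t$ from the left by such points shows that $U^*$ is a supersolution. It remains to prove that $U^*\leq U$ for every supersolution $U$.

Let $\delta>0$, and let $t_\eps$ maximize $\tilde V_\eps(t)-U(t)-\delta(t-a)$ on $[a,0]$. Suppose that the maximum exceeds $\delta$ along a subsequence, on which we may assume that $t_\eps\to t$. Then $\tilde V_\eps(t_\eps)>\delta$. Hence $t>a$ by equicontinuity, and for small $\eps$ all the flows present at time $a$ have left by time $t_\eps$. For $u\in[a,t_\eps]$, we have
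\begin{equation}\label{touch}
\tilde V_\eps(t_\eps)-\tilde V_\eps(u)\geq U(t_\eps)-U(u)+\delta(t_\eps-u).
\end{equation}
Choose $t'_\eps<\min(t,t_\eps)$ tending to $t$ so slowly that $W_\eps(t'_\eps)\to w(t-)$, and that the restriction of $\Pi_\eps$ to $\{a<u\leq t'_\eps\}$ converges vaguely to the restriction of $\Pi$ to $\{a<u<t\}$. By Lemma~\ref{record} and~\eqref{touch},
$$
W_\eps(t'_\eps)-o(1)\leq\int_{a<u\leq t'_\eps}\big(y-U(t_\eps)+U(u)-\delta(t_\eps-u)\big)^+\,\Pi_\eps(du,dy).
$$
The bounds~\eqref{young} and~\eqref{large} allow us to pass to the limit:
$$
0<w(t-)\leq\int_{a<u<t}\big(y-U(t)+U(u)-\delta(t-u)\big)^+\,\Pi(du,dy).
$$
Wherever the integrand is positive, it is strictly smaller than $r_t^U$. The integral is thus strictly smaller than $\int r_t^Ud\Pi\leq w(t-)$, which is a contradiction. We conclude that $U^*\leq U+\delta(1+|a|)$ for every $\delta>0$.
\end{proof}

\begin{proposition}\label{solution}
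Almost surely, the limit problem has a solution. Any two solutions coincide on a left neighborhood of $0$, and on the whole of $(s,0]$ if $H>1/\alpha$. In the above representation, $(V_\eps)$ is relatively compact for locally uniform convergence on $(s,0]$, and each of its limit points is a solution.
\end{proposition}

\begin{proof}
Relative compactness follows from Lemma~\ref{equi} and $V_\eps(0)=0$. Let $v$ be a limit point, and let $t>a$. We apply Lemma~\ref{contraction} to the original and modified queues. The flows that arrived before $a$ carry at most $W_\eps(a)$ units of work at time $t$. Lemma~\ref{perron} and Fatou's lemma then give
$$
\int|r_t^v-r_t^{U_a}|\,d\Pi\leq3w(a).
$$
Since $w(s+)=0$, the first condition of Definition~\ref{defsol} holds. In particular, the element $r^v_t$ of $L^1(\Pi)$ is the same for all limit points.

Fix a deterministic $t\leq0$, which is almost surely a continuity point, and work on the event $\{s<t\}$. We again discard the flows that arrived before $a$, use~\eqref{large}, and let $a\downarrow s$. This gives $\limsup_\eps(W_\eps(t)-W_\eps^b(t))\leq\int r_t^vd\Pi$ for every $b>0$. Together with Fatou's lemma, we obtain
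$$
0\leq w(t)-\int r_t^v\,d\Pi\leq\liminf_{\eps\to0}W^b_\eps(t).
$$
By Lemma~\ref{small} and stationarity, the right-hand side tends to $0$ in probability as $b\to0$. Thus~\eqref{limit} holds almost surely at time $t$, and Fubini's theorem gives the second condition.

Finally, let $v$ be any solution. Since $\int r_0^vd\Pi=w(0)>0$, there is $u_0\in(s,0)$ such that the set $\{u<u_0,\ r_0^v>0\}$ has positive $\Pi$-measure. If $H>1/\alpha$, every $u_0\in(s,0)$ has this property. On this set, $v(t)=r_0^v-r_t^v$ for $t\in[u_0,0]$. The right-hand side is determined $\Pi$-almost everywhere by the first condition, which proves uniqueness.
\end{proof}

\section{Heavy traffic analysis}\label{heavy}

We can now state the main results. In both of them, the sizes satisfy~\eqref{tail} and the capacity is as described in the introduction.

\begin{theorem}\label{main}
Under Assumption~\eqref{standing}, the solution $v$ to the limit problem almost surely has a left derivative $v'(0-)\in(0,\infty)$. As $\rho\to1$,
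$$
(1-\rho)^{\frac1{1-H}-\frac1{\alpha-1}}\,L\ \Longrightarrow\ \frac1{v'(0-)} .
$$
\end{theorem}

\begin{theorem}\label{rsr}
As $\rho\to1$, the following statements hold.
\begin{itemize}
\item[(a)] If {\rm(C1)} holds with $\alpha H<1$, then $L/L^0\to1$ in probability. In particular, $(1-\rho)L$ converges in distribution to an exponential variable with mean $1$.
\item[(b)] If {\rm(C1)} and {\rm(C2)} hold with $\alpha H=1$ and $Z\neq0$, then $(1-\rho)L$ has a positive and finite limit in distribution, but $L/L^0$ does not tend to $1$ in probability.
\item[(c)] If {\rm(C1)} and {\rm(C2)} hold with $\alpha H>1$, then $L/L^0\to\infty$ in probability.
\end{itemize}
\end{theorem}

Under (C1) and (C2), the RSR approximation is therefore asymptotically exact, in the sense that $L/L^0\to1$, if and only if $\alpha H<1$.

\subsection{Proof of Theorem~\ref{main}}

We use the representation of Section~\ref{existence}, in which $L/Q$ converges almost surely to a finite variable $\Lambda$. Let $v$ be a limit point of $(V_\eps)$. Since $C_\eps(t)\to|t|$, the bound~\eqref{reg1} shows that $v(t)<0$ for $t\in(s,0)$. We may then pass to the limit in~\eqref{reg2} whenever $|v(t)|<1$. For some finite $R'$, this gives
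$$
\left|\frac t{v(t)}-\Lambda\right|\leq R'\,|v(t)|^\eta .
$$
Hence $t/v(t)\to\Lambda$ as $t\uparrow0$.

By~\eqref{large}, $\liminf_\eps W_\eps^B(0)\geq w(0)-RB^{1-q}$, and $w(0)>0$. If $\P(\Lambda=0)$ were positive, then for some deterministic $B$ the variable $W^B_\eps(0)Q/L$ would tend to infinity with positive probability. Lemma~\ref{small} excludes this. Thus $v'(0-)=1/\Lambda\in(0,\infty)$.

By Proposition~\ref{solution}, $v'(0-)$ is determined by $(J,Z)$. The law of $\Lambda$ therefore does not depend on the subsequence, and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{rsr}}

Recall that $\P(L^0=n)=(1-\rho)\rho^n$ for every size distribution~\cite[Proposition~7.13]{Robert}. Hence $\eps L^0$ converges in distribution to an exponential variable with mean $1$. Statement (c) follows from Theorem~\ref{main}, since $\theta>1$ in that case.

In case (a), both the given capacity and the constant capacity satisfy~\eqref{standing} with $H=1/\alpha$ and $Z=0$. We build the representation of Section~\ref{existence} for the two queues together. They have the same flows, so they lead to the same pair $(\Pi,w)$. By the preceding proof, $\eps L$ and $\eps L^0$ converge almost surely to the same variable $1/v'(0-)\in(0,\infty)$. Every sequence $\eps\to0$ thus has a subsequence along which $L/L^0\to1$ in probability, which proves (a).

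In case (b), $\theta=1$ and the convergence is given by Theorem~\ref{main}. For $t\in[-1,0]$, let $W^\flat_\eps(t)$ be the part of the integral in~\eqref{fund} for which $u>-2$ and $y\leq1$. The variable
$$
R_\eps=2+2\sup_{[-2,0]}|J_\eps|+\int_{-2<u\leq0}\min(y,y^2)\,\Pi_\eps(du,dy)
$$
has a bounded mean and is independent of the capacity. The flows counted in $W_\eps^\flat(t)$ have received at most the whole capacity available since time $-2$. Using also~\eqref{square}, we obtain
\begin{equation}\label{flat}
W_\eps^\flat(t)\geq D_\eps(t)-D_\eps(-2)-R_\eps,\qquad\int_{-1}^0W_\eps^\flat\,dV_\eps\leq R_\eps .
\end{equation}
Let $\sigma_\eps(dt)=c(Tt)\,dt$ on $[-1,0]$. Its total mass tends to $1$ in probability, and $dV_\eps=\sigma_\eps(dt)/(\eps L(Tt))$ when the queue is not empty. The process $(L^0(t))$ is independent of the capacity, and $\E(\eps L^0)\leq1$. By Markov's inequality, there is thus a constant $R_0$ with the following property. Conditionally on the capacity, with probability at least $1/2$, we have $R_\eps\leq R_0$ and the set $\{t:\eps L^0(Tt)\leq R_0\}$ carries at least half of the mass of $\sigma_\eps$.

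Let $z>R_0+6R_0^2$. The event $\{\inf_{[-1,0]}Z-Z(-2)>z\}$ has positive probability. For a fractional Brownian motion this follows from its full support, and for a stable process from the possibility of one large jump. By (C2), the corresponding event for $D_\eps$ has a probability bounded away from $0$.

Suppose now that $L/L^0\to1$ in probability. By stationarity, $\sigma_\eps\{t:L(Tt)>2L^0(Tt)\}$ tends to $0$ in mean. With a probability bounded away from $0$, we then have simultaneously
$$
R_\eps\leq R_0,\qquad\inf_{[-1,0]}W_\eps^\flat\geq z-R_0,\qquad\sigma_\eps\{t:\eps L(Tt)\leq2R_0\}\geq1/3 .
$$
On this event,~\eqref{flat} gives $(z-R_0)/(6R_0)\leq R_0$, which contradicts the choice of $z$.\qed

\section{Concluding remarks}\label{conclusion}

Theorem~\ref{rsr} compares two kinds of fluctuations: those of the offered work, of order $t^{1/\alpha}$, and those of the capacity, of order $t^H$. When the former dominate, unresponsive traffic affects the number of elastic flows in heavy traffic only through its mean. This covers the diffusion environment of~\cite{FGR} for every amplitude and every $\alpha\in(1,2)$. For the on-off example of the introduction, it means that the elastic flow sizes have a heavier tail than the low capacity periods.

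When $\alpha H>1$, the exponent $\theta$ lies strictly between $1$ and the workload exponent $H/(1-H)$, and it increases with $\alpha$. In a given environment, heavier tailed sizes thus reduce the order of magnitude of the number of flows, until it reaches that of the RSR approximation.

The limits obtained here are in distribution or in probability, and we make no claim about moments. Tails and normalizations have been taken to be pure powers. The law of $1/v'(0-)$ is explicit when $Z=0$; determining its tail in the other cases is a natural next question.

\appendix

\section{Proof of Lemma~\ref{moments}}\label{app}

For $n<10$, we have $(1+\Sigma_n)^\gamma/M_n\leq1/S_1^*+n$ and $\E(1/S^*)=1$. Since $x\geq1$, the claim follows for these values.

Let $n\geq10$, $b_n=n^{1/\beta}$ and $\Theta_n=\sum_{i\leq n}\min(1,S_i^*/b_n)$. By~\eqref{tail}, $\P(S^*>y)\sim\alpha\kappa y^{-\beta}$. Hence $\Theta_n$ is a sum of independent $[0,1]$-valued variables with a bounded total mean, and $\E\Theta_n^2$ is bounded. From $\Sigma_n\leq\Theta_n\max(b_n,M_n)$ and $\gamma<1$, we obtain
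$$
\frac{(1+\Sigma_n)^\gamma}{M_n}\min\Big(1,\frac x{M'_n}\Big)\leq b_n^{\gamma-1}\min\Big(1,\frac x{b_n}\Big)\,(1+\Theta_n)\max\Big(1,\frac{b_n}{M_n'}\Big)^2 .
$$
By the Cauchy-Schwarz inequality, it suffices to show that $\E(b_n/M'_n)^4$ is bounded.

Let $k=\lfloor n/2\rfloor\geq5$. If $M_n'\leq y$, then one of two disjoint groups of $k$ variables has no value above $y$. Thus $\P(M_n'\leq y)\leq2\,\P(S^*\leq y)^k$. Moreover, for some $d>0$,
$$
\P(S^*\leq y)\leq\min\big(y,\exp(-d(1+y)^{-\beta})\big).
$$
It follows that, for some $d'>0$,
$$
\P(b_n/M_n'>z)\leq\begin{cases}2\exp(-d'z^\beta),&1\leq z\leq2b_n,\\ 2(b_n/z)^k,&z>2b_n.\end{cases}
$$
Integrating against $z^3dz$ gives $\E(b_n/M'_n)^4\lesssim1+b_n^42^{-k}$, which is bounded.\qed

\begin{thebibliography}{99}

\bibitem{AFGR} N. Antunes, C. Fricker, F. Guillemin and P. Robert, \emph{Perturbation analysis of a variable $M/M/1$ queue: a probabilistic approach}, Adv. Appl. Probab. \textbf{38} (2006).

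\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. \textbf{4} (1991).

\bibitem{CT} M. G. Crandall and L. Tartar, \emph{Some relations between nonexpansive and order preserving mappings}, Proc. Amer. Math. Soc. \textbf{78} (1980).

\bibitem{DM} K. D\c{e}bicki and M. Mandjes, \emph{Traffic with an fBm limit: convergence of the stationary workload process}, Queueing Syst. \textbf{46} (2004).

\bibitem{DPR} F. Delcoigne, A. Prouti\`ere and G. R\'egni\'e, \emph{Modeling integration of streaming and data traffic}, Perform. Eval. \textbf{55} (2004).

\bibitem{EMZ} R. Egorova, M. Mandjes and B. Zwart, \emph{Sojourn time asymptotics in processor sharing queues with varying service rate}, Queueing Syst. \textbf{56} (2007).

\bibitem{FGR} C. Fricker, F. Guillemin and P. Robert, \emph{Perturbation analysis of an $M/M/1$ queue in a diffusion random environment}, arXiv:0812.2543.

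\bibitem{Grishechkin} S. Grishechkin, \emph{$GI/G/1$ processor sharing queue in heavy traffic}, Adv. Appl. Probab. \textbf{26} (1994).

\bibitem{Gromoll} H. C. Gromoll, \emph{Diffusion approximation for a processor sharing queue in heavy traffic}, Ann. Appl. Probab. \textbf{14} (2004).

\bibitem{GPW} H. C. Gromoll, A. L. Puha and R. J. Williams, \emph{The fluid limit of a heavily loaded processor sharing queue}, Ann. Appl. Probab. \textbf{12} (2002).

\bibitem{GRZ} F. Guillemin, P. Robert and B. Zwart, \emph{Tail asymptotics for processor-sharing queues}, Adv. Appl. Probab. \textbf{36} (2004).

\bibitem{JR} T. Jaisson and M. Rosenbaum, \emph{Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes}, Ann. Appl. Probab. \textbf{26} (2016).

\bibitem{LS} A. Lambert and F. Simatos, \emph{Asymptotic behavior of local times of compound Poisson processes with drift in the infinite variance case}, arXiv:1206.3800.

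\bibitem{LSZ} A. Lambert, F. Simatos and B. Zwart, \emph{Scaling limits via excursion theory: interplay between Crump-Mode-Jagers branching processes and processor-sharing queues}, Ann. Appl. Probab. \textbf{23} (2013).

\bibitem{Norros} I. Norros, \emph{A storage model with self-similar input}, Queueing Syst. \textbf{16} (1994).

\bibitem{Nunez} R. N\'u\~nez-Queija, \emph{Sojourn times in non-homogeneous QBD processes with processor sharing}, Stoch. Models \textbf{17} (2001).

\bibitem{Pimentel} L. P. R. Pimentel, \emph{On the location of the maximum of a continuous stochastic process}, J. Appl. Probab. \textbf{51} (2014).

\bibitem{Robert} P. Robert, \emph{Stochastic Networks and Queues}, Springer, 2003.

\bibitem{Taqqu} M. S. Taqqu, \emph{Convergence of integrated processes of arbitrary Hermite rank}, Z. Wahrsch. Verw. Gebiete \textbf{50} (1979).

\bibitem{TV} H. Thorsdottir and I. M. Verloop, \emph{Markov-modulated $M/G/1$ type queue in heavy traffic and its application to time-sharing disciplines}, arXiv:1509.01944.

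\bibitem{Whitt} W. Whitt, \emph{Stochastic-Process Limits}, Springer, 2002.

\end{thebibliography}

\end{document}
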